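# Approximate Bilevel Hyperparameter Optimization for SVC with Logistic Loss Is Strongly NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Li select the hyperparameter $C\ge0$ of support vector classification (SVC) with logistic loss through a bilevel cross-validation model, and give conditions under which a smoothing Newton method finds a strict local minimizer. We determine how far such guarantees can be extended towards global optimality. Fix any number $T\ge2$ of folds, with the partition given in the input. For linearly separable data with entries in $\{-1,0,1\}$, it is NP-hard to distinguish two cases: the zero classifier $C=0$ is the unique global minimizer, or some $C$ makes the cross-validation loss exponentially small in the number of features. A constant gap remains for leave-one-out cross validation. The construction also gives exponentially many strict local minimizers. Conversely, deciding the optimal value up to a tolerance written in binary is in NP. This holds for all rational data and for any number of sample-weight hyperparameters, with no upper bound on their size. The proof converts the lower-level optimality conditions into an integer linear-exponential system, using an error bound that is uniform in $C$.

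**Keywords:** Support vector classification, Hyperparameter selection, Bilevel optimization, Logistic loss, NP-completeness, Linear-exponential programming

## 1. Introduction

The hyperparameter $C$ of support vector classification (SVC) is usually chosen by cross validation (CV). Bennett et al. [1] treat such choices as bilevel programs, with training at the lower level and validation at the upper level. For the hinge loss, Li et al. [9] arrive at a problem with many complementarity constraints. Wang and Li [20] use the logistic loss at both levels and obtain a smooth nonlinear program whose only inequality is $C\ge0$. They give sufficient conditions for strict local optimality, and a smoothing Newton method that converges superlinearly under a curvature condition.

Less is known about global solutions. Shibagaki et al. [14] and Ndiaye et al. [12] certify near-optimal validation errors on a prescribed bounded range of the hyperparameter. Stephenson et al. [16] show that the leave-one-out loss of ridge regression can have several local minima, and report preliminary evidence of non-quasiconvexity for logistic regression.

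The closest lower bounds concern piecewise linear solution paths. Gärtner et al. [6] and Mairal and Yu [11] construct exponentially many breakpoints for hinge-loss SVC and for the Lasso. Sugishita and Carvalho [18] prove that bilevel linear programming is NP-complete with one upper-level variable. Sharma [13] proves that deciding whether some Lasso parameter gives zero squared validation loss is weakly NP-complete. Bolte et al. [3] establish hardness for general smooth and polynomial bilevel programs, where the lower level may be designed freely. In the model of [20], by contrast, the lower level is unconstrained, strongly convex and analytic, and only the data can be chosen.

Upper bounds meet a different obstacle. The optimality conditions are transcendental, and a good $C$ may be too long to write down. The decision procedure of Macintyre and Wilkie [10] for the real exponential field depends on Schanuel's conjecture. The approximate procedure of Gao et al. [5] requires bounded variables.

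We therefore ask how hard it is to solve the model of [20] globally, up to a tolerance. To our knowledge, neither hardness nor membership in NP was known. We prove both.

Firstly, the approximate decision problem is in NP, even with many unbounded sample-weight hyperparameters and an exponentially small tolerance (Theorem 3.4). Secondly, it is NP-hard with one hyperparameter and separable data with entries in $\{-1,0,1\}$. For any fixed number $T\ge2$ of prescribed folds, the gap is asymptotically the whole range $[0,\log2]$ of possible optimal values (Theorem 4.4). For leave-one-out CV, the gap is a positive constant (Theorem 4.5). Finally, we deduce limits on algorithms. In particular, unless P = NP, no polynomial-time method improves by a constant on the worst-case additive guarantee obtained by returning $C=0$.

Sect. 2 states the model and the decision problem. Sect. 3 proves membership in NP, and Sect. 4 proves hardness. Sect. 5 gives the consequences for local methods and grid search, and Sect. 6 concludes.

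**Notations.** We write $[k]=\{1,\dots,k\}$, $\mathbb N=\{0,1,\dots\}$ and $s_+=\max\{s,0\}$. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. The logistic loss is $\ell(s)=\log(1+e^{-s})$.

## 2. Bilevel Model and the Decision Problem

Let $(x_i,y_i)\in\mathbb Q^n\times\{\pm1\}$, $i\in[m]$, be the data. The model depends only on the vectors $a_i=y_ix_i$, which we call *samples*. The *margin* of $a_i$ at $w$ is $a_i^\top w$. The index set is partitioned into folds $\Omega_1,\dots,\Omega_T$ of equal size. The lower-level problems of [20] are

$$
w^{(j)}(C)=\arg\min_{w\in\mathbb R^n}\ \frac12\|w\|^2+C\sum_{i\notin\Omega_j}\ell(a_i^\top w),\qquad j\in[T], \tag{1}
$$

and the upper-level problem is

$$
\varphi^*=\inf_{C\ge0}\varphi(C),\qquad \varphi(C)=\frac1m\sum_{j=1}^T\sum_{i\in\Omega_j}\ell\big(a_i^\top w^{(j)}(C)\big). \tag{2}
$$

Since $\varphi(0)=\log2$, we have $0\le\varphi^*\le\log2$. The solution of (1) is characterized by

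$$
w=\sum_{i\notin\Omega_j}\alpha_ia_i,\qquad \alpha_i=\frac{C}{1+e^{a_i^\top w}}. \tag{3}
$$

We call $\alpha_i$ the *multiplier* of $a_i$.

The Hessian in (1) is at least the identity, so $w^{(j)}$ and $\varphi$ are real analytic in $C$. The single-level program of [20] has the graph of $(w^{(1)},\dots,w^{(T)})$ as its feasible set. Its local minimizers therefore correspond to those of $\varphi$. At a KKT point, its multiplier for $C\ge0$ equals $\varphi'(C)$.

We also consider the *weighted model*. Here the samples are divided into $G$ groups, sample $i$ belongs to group $\kappa(i)$, and its coefficient in (1) and (3) is $C_{\kappa(i)}$. The infimum in (2) is taken over $C\in[0,\infty)^G$. This includes class weights and individual sample weights. The model of [20] is the case $G=1$.

**Definition 2.1.** An instance of GAP-CV consists of the data, the folds, the groups, and rational numbers $\varphi_0$ and $\varepsilon\in(0,1]$, all written in binary. It is a yes-instance if $\varphi^*\le\varphi_0$, and a no-instance if $\varphi^*\ge\varphi_0+\varepsilon$.

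As usual for a promise problem, membership in NP means that some language in NP contains all yes-instances and none of the no-instances. A good value of $C$, written in binary, cannot serve as the certificate.

**Example 2.2.** Take $n=1$ and two folds containing the single samples $1$ and $B\ge1$, respectively. Both lower-level solutions tend to infinity with $C$, so $\varphi^*=0$. If $\varphi(C)\le0.15<\ell(1)/2$, then $w^{(1)}(C)\ge1$, and (3) gives $C\ge e^B/B$. The number of digits of $C$ is thus exponential in that of $B$.

In higher dimensions several scales may interact, as in the iterated logarithms found by Soudry et al. [15] for gradient descent on degenerate data. The argument below needs no bound on $C$.

## 3. Linear-Exponential Reformulation and Membership in NP

In this section, we first show that (3) is stable under rounding, uniformly in the hyperparameters. We then express the rounded conditions as an integer system.

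Multiplying all samples by a common denominator $q$ and dividing $C$ by $q^2$ leaves the margins unchanged. We may therefore assume that the samples have integer entries of absolute value at most an integer $B\ge1$.

Put $w=(\log2)x$, $C=(\log2)c$ and $\tau(s)=1/(1+2^s)$. In the weighted model, (3) becomes

$$
x=\sum_{i\notin\Omega_j}c_{\kappa(i)}\,\tau(a_i^\top x)\,a_i. \tag{4}
$$

The loss of a validation sample becomes $\ell_2(a_i^\top x)$, where $\ell_2(s)=\log(1+2^{-s})$ is decreasing and $1$-Lipschitz.

### 3.1. An error bound that is uniform in the hyperparameters

The next lemma rests on the classical fact that weighted least squares solutions are bounded independently of the weights; see Stewart [17] and Ben-Tal and Teboulle [2]. We include the determinant argument.

**Lemma 3.1.** *Let $c\ge0$ and let $x$ solve (4). If*

$$
\tilde x+r=\sum_{i\notin\Omega_j}c_{\kappa(i)}\,\tau(a_i^\top\tilde x+\eta_i)\,a_i,
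$$

*then $\|x-\tilde x\|_\infty\le(nB)^n\|\eta\|_\infty+\|r\|$.*

*Proof.* Let $A$ have rows $a_i^\top$, $i\notin\Omega_j$. Subtract the two equations and apply the mean value theorem to each term. As $\tau$ is decreasing, there is a diagonal matrix $D\ge0$ with

$$
(I+A^\top DA)(x-\tilde x)=A^\top D\eta+r.
$$

The contribution of $r$ to $x-\tilde x$ has norm at most $\|r\|$. It remains to bound $y=(I+A^\top DA)^{-1}A^\top D\eta$.

Put $\bar A=[A;I]$ and $\bar D=\operatorname{Diag}(D,I)$. Let $\bar A^k$ be $\bar A$ with its $k$-th column replaced by $[\eta;0]$. Cramer's rule and the Cauchy–Binet formula give

$$
y_k=\frac{\det(\bar A^\top\bar D\bar A^k)}{\det(\bar A^\top\bar D\bar A)}
=\frac{\sum_Jd_J\det\bar A_J\,\det\bar A^k_J}{\sum_Jd_J(\det\bar A_J)^2}.
$$

Here $J$ runs over the sets of $n$ rows, and $d_J=\prod_{i\in J}\bar D_{ii}\ge0$. Each $\det\bar A_J$ is an integer, so $|\det\bar A_J|\le(\det\bar A_J)^2$. Also $|\det\bar A_J^k|\le n!\,B^{n-1}\|\eta\|_\infty$. Hence $|y_k|\le(nB)^n\|\eta\|_\infty$. ∎

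### 3.2. Encoding the exponential

We use the following theorem of Chistikov, Mansutti and Starchak.

**Theorem 3.2** ([4]). *Consider finite systems of inequalities*

$$
\sum_{l=1}^d\big(u_lk_l+v_l2^{k_l}\big)\le u_0
$$

*with integer coefficients written in binary. Deciding whether such a system has a solution $k\in\mathbb N^d$ is in NP.*

No bound on the solution is assumed in this theorem. Signed integer variables are available as differences of nonnegative ones.

Fix an integer $b\ge3$ and put $\delta=2^{-b}$. Let $\lfloor\cdot\rfloor_\delta$ denote rounding down to $\delta\mathbb Z$. For $f\in\delta\mathbb Z\cap[0,1)$, let $\mu_f\in\delta\mathbb Z$ satisfy $|\mu_f-2^f|\le\delta$. Such a number is computable in time polynomial in $b$. For $\xi,\alpha\in\delta\mathbb Z$, consider the systems

$$
\begin{aligned}
E_\emptyset:&\quad \xi\le-b,\qquad \alpha=0;\\
E_f:&\quad \xi=k-b+f,\qquad |\alpha-\mu_f\,\delta\,2^k|\le3\delta^22^k+\delta,\qquad k\in\mathbb N.
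\end{aligned} \tag{5}
$$

Each system is specified by $O(b)$ bits.

**Lemma 3.3.**

*(i) For every real $\xi^*$, the pair $(\xi,\alpha)=(\lfloor\xi^*\rfloor_\delta,\lfloor2^{\xi^*}\rfloor_\delta)$ satisfies one of the systems (5).*

*(ii) If $(\xi,\alpha)$ satisfies one of the systems (5), there is a real $\xi'$ with $|\xi'-\xi|\le8\delta$ and $|2^{\xi'}-\alpha|\le\delta$.*

*Proof.* (i) If $\xi^*<-b$, then $E_\emptyset$ holds. Otherwise write $\xi=k-b+f$ and $\xi^*=k-b+f^*$, with $k\in\mathbb N$ and $0\le f\le f^*<f+\delta\le1$. Then $|2^{f^*}-\mu_f|\le3\delta$ and $|\alpha-2^{f^*}\delta2^k|\le\delta$. This gives $E_f$.

(ii) For $E_\emptyset$, take $\xi'=\xi$. For $E_f$, we have $2^\xi=2^f\delta2^k$, so $|\alpha-2^\xi|\le4\delta\,2^\xi+\delta$. Thus $\alpha$ is within $\delta$ of $(1+t)2^\xi$ for some $|t|\le4\delta\le1/2$. Take $\xi'=\xi+\log_2(1+t)$, and use $|\log_2(1+t)|\le2|t|$. ∎

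### 3.3. Membership in NP

**Theorem 3.4.** *GAP-CV is in NP, with $T$ and $G$ part of the input. Consequently, $\varphi^*$ can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, given an NP oracle.*

*Proof.* Put $Q=mnB$, and choose the least $b\ge3$ for which

$$
\rho:=25Q(nB)^{n+1}\delta\le\varepsilon/8.
$$

Then $b$ is polynomial in the input length.

We introduce unknowns with values in $\delta\mathbb Z$: a vector $c\ge0$ of length $G$, a vector $x^j$ of length $n$ for each fold, and numbers $\alpha_{ji},\beta_{ji},\xi_{ji},\zeta_{ji}$ for $i\notin\Omega_j$. A nondeterministic algorithm performs three steps.

1. It guesses $t_i\in\delta\mathbb Z\cap[-2m-1,b]$ for $i\in[m]$. It computes $\frac1m\sum_i\ell_2(t_i)$ to accuracy $\varepsilon/8$, and rejects if the result exceeds $\varphi_0+\varepsilon/2$.
2. It guesses one system (5) for each pair $(\xi_{ji},\alpha_{ji})$ and for each pair $(\zeta_{ji},\beta_{ji})$.
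3. It uses Theorem 3.2 to certify that these systems have a common solution with the following inequalities, for all $j\in[T]$:

$$
\begin{aligned}
|\alpha_{ji}+\beta_{ji}-c_{\kappa(i)}|&\le2\delta &&(i\notin\Omega_j),\\
|\zeta_{ji}-\xi_{ji}-a_i^\top x^j|&\le2Q\delta &&(i\notin\Omega_j),\\
\Big\|x^j-\sum_{i\notin\Omega_j}\alpha_{ji}a_i\Big\|_\infty&\le2Q\delta,\\
a_i^\top x^j&\ge t_i &&(i\in\Omega_j).
\end{aligned} \tag{6}
$$

After clearing denominators, this is a system of polynomial size of the form in Theorem 3.2. We check the two required implications.

*Every yes-instance is accepted.* By continuity, there is $c^*>0$ whose CV loss is at most $\min\{\varphi_0,\log2\}+\varepsilon/4<1$. Let $x^{j*}$ solve (4) at $c^*$, and set

$$
\alpha^*_{ji}=c^*_{\kappa(i)}\tau(a_i^\top x^{j*}),\quad
\beta^*_{ji}=c^*_{\kappa(i)}-\alpha^*_{ji},\quad
\xi^*_{ji}=\log_2\alpha^*_{ji},\quad
\zeta^*_{ji}=\log_2\beta^*_{ji}.
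$$

The first three left-hand sides in (6) vanish at these values. Round all the values down to $\delta\mathbb Z$. The three errors are then at most $2\delta$, $(nB+1)\delta$ and $(mB+1)\delta$. Lemma 3.3(i) supplies the guesses in step 2.

Each validation loss at $c^*$ is at most $m$. Hence $a_i^\top x^{j*}\ge-2m$ and $a_i^\top x^j\ge-2m-1$ for $i\in\Omega_j$. Take $t_i=\min\{a_i^\top x^j,b\}$. Since $\ell_2(b)\le\delta$,

$$
\ell_2(t_i)\le\ell_2(a_i^\top x^{j*})+(nB+1)\delta.
$$

The average of the left-hand side is at most $\varphi_0+3\varepsilon/8$, so step 1 also succeeds.

*Every accepted instance has $\varphi^*<\varphi_0+\varepsilon$.* Fix $j$ and suppress it in the subscripts. Lemma 3.3(ii) gives $\xi_i',\zeta_i'$ within $8\delta$ of $\xi_i,\zeta_i$, such that $\alpha_i'=2^{\xi_i'}$ and $\beta_i'=2^{\zeta_i'}$ are within $\delta$ of $\alpha_i$ and $\beta_i$. Put $\eta_i=\zeta_i'-\xi_i'-a_i^\top x^j$. Then $|\eta_i|\le18Q\delta$ and

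$$
c_{\kappa(i)}\tau(a_i^\top x^j+\eta_i)=c_{\kappa(i)}\frac{\alpha_i'}{\alpha_i'+\beta_i'}.
$$

This number differs from $\alpha_i'$ by at most $|c_{\kappa(i)}-\alpha_i'-\beta_i'|\le4\delta$, and from $\alpha_i$ by at most $5\delta$. Thus Lemma 3.1 applies to $\tilde x=x^j$ with $\|r\|_\infty\le7Q\delta$.

The exact solution of (4) at $c$ is therefore within $25Q(nB)^n\delta$ of $x^j$ in every coordinate. Its validation margins are at least $t_i-\rho$. Hence

$$
\varphi^*\le\frac1m\sum_i\ell_2(t_i)+\rho\le\varphi_0+\frac{3\varepsilon}4.
$$

This proves membership in NP. The last assertion follows by bisection on $\varphi_0\in[0,1]$, with tolerance $\varepsilon/2$ in each query. ∎

## 4. Strong NP-Hardness with One Hyperparameter

From now on $G=1$. Given a 3-SAT formula, we construct a circuit that tests all assignments as one real parameter varies. We then construct a training set whose solution evaluates this circuit, and finally distribute the samples over folds.

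Reading an assignment from the digits of one parameter, and evaluating gates by lexicographic priorities, are ideas used for bilevel linear programs in [18]. Repeated folding by rectified linear gates is familiar from Telgarsky [19]. The difficulty here is that (1) offers neither constraints nor adjustable weights. Both the priorities and the varying parameter must be produced by the samples, and the analysis must cover every $C\ge0$.

### 4.1. A circuit with one parameter

A *circuit* has two inputs $X,U$ and a sequence of gates. Each gate takes the positive part of a linear form in the inputs and the earlier gates, with coefficients in $\{-1,0,1\}$.

Let $\Psi$ be a formula in conjunctive normal form with variables $\chi_1,\dots,\chi_\nu$. Add the clauses $\chi_i\vee\neg\chi_i$ for $i\in[\nu]$, and let $\nu'$ be the resulting number of clauses.

**Lemma 4.1.** *One can construct in polynomial time a circuit with $S=2801+6\nu+2\nu'$ gates whose last linear form equals $U\,h\big((U-X)/U\big)$ whenever $X\ge0$ and $U>0$. The function $h:\mathbb R\to\mathbb R$ has the following properties.*

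*(i) If $\Psi$ is unsatisfiable, then $h\ge1$ everywhere.*

*(ii) Each satisfying assignment gives a point $\theta\in[\frac1{1400},\frac1{200}]$ with $h(\theta)=-1$. These points are distinct, and between any two of them there is a point where $h\ge1$.*

*Proof.* Define

$$
y_1=1400(U-X)-4U,\qquad y_{i+1}=3|y_i|-6U.
$$

Give the literal $\chi_i$ the value $(y_i)_+$, and the literal $\neg\chi_i$ the value $(-y_i)_+$. For clause $k$, let $d_k$ be the positive part of $U$ minus the sum of the values of its distinct literals. The last linear form is $2\sum_kd_k-U$.

To obtain coefficients in $\{-1,0,1\}$, use $1400$ gates copying each input, three copies of each $(\pm y_i)_+$, and two copies of each $d_k$. Together with the last gate, this gives $S$ gates. All quantities are positively homogeneous. We may thus set $U=1$ and $y_1=1400\theta-4$, which defines $h$.

(i) Declare $\chi_i$ true exactly when $y_i>0$. Some clause is false, and all its literals have value zero. For that clause $d_k=1$, so $h\ge1$.

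(ii) Encode the assignment by signs $\sigma_i\in\{\pm1\}$. Set $y_{\nu+1}=0$ and define $y_i=\sigma_i(2+y_{i+1}/3)$ backwards. The recursion above holds, and $1\le|y_i|\le3$ for $i\in[\nu]$. Every true literal has value at least one, so all $d_k$ vanish. The required point is $\theta=(4+y_1)/1400$.

Two different assignments give opposite signs to some $y_i$, which therefore vanishes between the two points. There the clause $\chi_i\vee\neg\chi_i$ has $d_k=1$. ∎

### 4.2. Evaluating the circuit by logistic-loss SVC

Put $M=S+4$ and $N=2M+S=3M-4$. Note that $M>2800$. We name the coordinates of the classifier

$$
v_1,\dots,v_N,\quad z_1,\dots,z_{3N},\quad u.
$$

The first $2M$ coordinates generate the inputs $X:=v_M$ and $U:=v_{2M}$. For $j\in[M]$, define

$$
f_j(v)=\sum_{i=1}^{j-1}v_i,\qquad f_{M+j}(v)=\sum_{i=1}^{j-1}v_{M+i}.
$$

The coordinates $v_{2M+1},\dots,v_N$ represent the gates of Lemma 4.1. Let $f_{2M+1},\dots,f_N$ be their linear forms.

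We specify a sample by its margin, viewed as a linear form in the coordinates. Take the samples

$$
\begin{aligned}
&\text{(a)}\quad v_j-f_j(v), && j\in[N],\\
&\text{(b)}\quad v_j, && 2M<j\le N,\\
&\text{(c)}\quad z_l-\sum_{k<l}z_k-v_{l/3}, && l\in[3N],\\
&\text{(d)}\quad u-v_N,
\end{aligned} \tag{7}
$$

where $v_{l/3}$ is omitted unless $3$ divides $l$. There are $n_0=12M-15$ coordinates and $13M-19$ samples. All entries belong to $\{-1,0,1\}$.

The samples (c) push earlier gates down much harder than later ones. This prevents a gate from being distorted by its successors. It also makes the two input chains behave differently, so that $X/U$ varies with $C$.

**Lemma 4.2.** *Train on the samples (7) with $L:=\log C\ge40M$. The solution has $X,U>0$, and $\theta(C):=(U-X)/U$ satisfies*

$$
\frac ML\le\theta(C)\le\frac{34M+4\log L}{L}. \tag{8}
$$

*If $h(\theta(C))\ge1$, then $u\ge4L$. If $h(\theta(C))=-1$, then $u\le2L$. The optimal training objective is at most $\frac12\sqrt C$.*

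*Proof.* *Step 1: all margins are large.* In the stated order of coordinates, each sample is a coordinate plus a combination of earlier coordinates with coefficients in $\{-1,0,1\}$. Thus $w^\circ=(1,2,4,\dots,2^{n_0-1})$ has all margins at least one.

Put $t=L-17M-2\log L$. Since $L\ge40M$, we have $t\ge L/2$. The objective at $Lw^\circ$ is at most

$$
\tfrac16L^24^{n_0}+13M\le\tfrac12L^2e^{17M}=\tfrac12Ce^{-t}\le\tfrac12\sqrt C.
$$

This proves the last assertion. Moreover, every margin $s$ at the solution satisfies $\ell(s)\le\frac12e^{-t}\le\ell(t)$. Hence

$$
s\ge t\ge L/2. \tag{9}
$$

It follows from (7) and (9) that all coordinates are positive and that $z_{3j}\ge v_j+L$. We also record a consequence of (3): a sample with multiplier at least one has margin at most $L$.

*Step 2: the multipliers are ordered.* Let $\gamma_l$ be the multiplier of the $l$-th sample (c). Put $\Gamma_l=\sum_{k>l}\gamma_k$ and $g_j=\gamma_{3j}$. The $z_l$-component of (3) reads $\gamma_l=z_l+\Gamma_l$. Therefore $\Gamma_{l-1}\ge2\Gamma_l$, and $g_j\ge\Gamma_{3j}\ge4\Gamma_{3j+2}$ for $j<N$. We obtain

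$$
g_j\ge v_j+L,\qquad g_j\ge4\sum_{k>j}g_k\qquad(j\in[N]). \tag{10}
$$

The $u$-component of (3) says that the multiplier of (d) equals $u$. By (9), $u\ge1$, so

$$
v_N\le u\le v_N+L\le g_N. \tag{11}
$$

Let $A_j$ be the sum of the multipliers of the one or two samples (a), (b) with index $j$. The $v$-components of (3) give

$$
A_N=v_N+g_N+u,\qquad |A_j-v_j-g_j|\le\sum_{k>j}A_k\quad(j<N).
$$

We claim that

$$
g_j/4\le A_j\le3g_j\qquad(j\in[N]). \tag{12}
$$

For $j=N$, this follows from (10) and (11). If it holds for all $k>j$, then $\sum_{k>j}A_k\le3g_j/4$ by (10). Together with $0\le v_j\le g_j$, this proves it for $j$.

In particular, $A_j\ge L/4\ge2$. Thus one of the samples (a), (b) with index $j$ has margin at most $L$. Writing $s_j=v_j-f_j(v)$, we conclude that

$$
t\le s_j\le L\quad(j\le2M),\qquad 0\le v_j-(f_j(v))_+\le L\quad(j>2M). \tag{13}
$$

*Step 3: the inputs.* Let $j\in[M]$. By (10) and (12),

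$$
\frac{1+e^{s_{M+j}}}{1+e^{s_j}}=\frac{A_j}{A_{M+j}}\ge\frac{4^M}{12}\ge e^M.
$$

Together with (13), this gives $M\le s_{M+j}-s_j\le17M+2\log L$.

Solving the recursions $v_j=s_j+f_j(v)$ yields

$$
X=\sum_{j=1}^Mc_js_j,\qquad U=\sum_{j=1}^Mc_js_{M+j},
$$

where $c_M=1$ and $c_j=2^{M-1-j}$ for $j<M$. These coefficients sum to $2^{M-1}$. Therefore

$$
2^{M-2}L\le U\le2^{M-1}L,\qquad M\le\frac{U-X}{2^{M-1}}\le17M+2\log L,
$$

which proves (8).

*Step 4: the output.* Compare $v_{2M+1},\dots,v_N$ with the exact gate values on the actual inputs $X,U$. By (13), the error at a gate is at most $L$ plus the sum of the earlier errors. The error at the $k$-th gate is thus at most $2^{k-1}L$. Hence

$$
|f_N(v)-U\,h(\theta(C))|\le2^{S-1}L\le U/8.
$$

If $h\ge1$, then $u\ge v_N\ge7U/8\ge4L$. If $h=-1$, then $f_N(v)<0$. In that case $v_N\le L$ by (13), and $u\le2L$ by (11). ∎

### 4.3. A validation sample for the whole range of $C$

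Lemma 4.2 says nothing about small $C$. We add coordinates that keep the validation margin negative in that range.

Put $K=200M$, and introduce coordinates $q_1,\dots,q_{K+3}$ and $r_1,\dots,r_K$. Let $\mathcal A$ consist of the samples (7), one copy of each sample $q_i$, and two copies of each sample $r_i$. It has $m_A=613M-16$ samples in $n_A=412M-12$ coordinates. Write

$$
\Lambda(w)=\sum_{a\in\mathcal A}\ell(a^\top w),\qquad F_C(w)=\tfrac12\|w\|^2+C\Lambda(w),
$$

and let $w(C)$ minimize $F_C$. The new coordinates decouple from the old ones, so Lemma 4.2 still describes the latter.

Define a further sample $p$, and its margin $\pi(C)$, by

$$
p^\top w=\sum_{i=1}^{K+3}q_i-\sum_{i=1}^Kr_i-u,\qquad \pi(C)=p^\top w(C).
$$

The set $\mathcal A\cup\{p\}$ is linearly separable: extend $w^\circ$ by $r_i=1$ and sufficiently large $q_i$.

Call $C$ *bad* if $\pi(C)\le-3M\min\{C,1\}$. Call $C$ *good* if

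$$
200M\le\log C\le10^5M,\qquad \ell(\pi(C))\le C^{-1/4},\qquad F_C(w(C))\le\sqrt C.
$$

**Proposition 4.3.**

*(i) Every $C\in[0,e^{40M}]$ is bad.*

*(ii) If $\Psi$ is unsatisfiable, every $C\ge0$ is bad.*

*(iii) If $\Psi$ has $R\ge1$ satisfying assignments, there are $R$ distinct good values with a bad value between any two of them.*

*Proof.* The value $C=0$ is bad. For $C>0$, let $\omega=\omega(C)>0$ solve $\omega(1+e^\omega)=C$. By (3), $q_i=\omega(C)$, $r_i=\omega(2C)$ and $u>0$. Thus

$$
\pi(C)=3\omega-K\big(\omega(2C)-\omega\big)-u.
$$

The derivative of $\log(s(1+e^s))$ is $1/s+1-1/(1+e^s)$, which lies in $[1,1+1/s]$. Hence

$$
\frac{\omega}{1+\omega}\log2\le\omega(2C)-\omega\le\log2. \tag{14}
$$

Substitution in the defining equation also gives $L-\log(2L)\le\omega\le L$ whenever $L=\log C\ge1$.

(i) Here $\omega\le40M$, so $3(1+\omega)\le123M$. Since $K\log2\ge138M$, (14) gives

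$$
\pi(C)\le-15M\frac{\omega}{1+\omega}.
$$

For $C\le1$, we have $C/(1+e^{1/2})\le\omega\le1/2$, so $\omega/(1+\omega)\ge C/4$. By monotonicity, $\omega/(1+\omega)\ge1/4$ for $C\ge1$. This proves (i).

(ii) If $L\ge40M$ and $h(\theta(C))\ge1$, Lemma 4.2 gives $\pi(C)\le3L-4L\le-40M$. Such a $C$ is bad. Now apply (i) and Lemma 4.1(i).

(iii) By (8), $\theta(C)\ge1/200$ at $L=200M$, and $\theta(C)\le1/1400$ at $L=10^5M$. By continuity, each point of Lemma 4.1(ii) equals $\theta(C)$ for some $C$ in this range. At such a value,

$$
\pi(C)\ge3\omega-K\log2-2L\ge L-3\log(2L)-139M\ge L/4.
$$

Hence $\ell(\pi(C))\le C^{-1/4}$.

The samples (7) and their coordinates contribute at most $\frac12\sqrt C$ to $F_C(w(C))$. Comparison with $q_i=r_i=L$ bounds the rest by $(K+2)L^2+3K+3\le\frac12\sqrt C$. So $C$ is good.

Between two of the chosen values, $\theta(C)$ passes through a point where $h\ge1$. The corresponding $C$ is bad by the argument in (ii). ∎

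### 4.4. Hardness of cross validation

In cross validation, $p$ is also used for training, and the samples of $\mathcal A$ are also used for validation. The next two proofs account for both effects.

**Theorem 4.4.** *Fix $T\ge2$. From a 3-SAT formula $\Psi$, one can construct in polynomial time a linearly separable data set with entries in $\{-1,0,1\}$ and a partition into $T$ equal folds. It has $n=\Theta(\nu+\nu')$ features and $m=O(n^3)$ samples, and the following statements hold.*

*(i) If $\Psi$ is unsatisfiable, then $\varphi(C)\ge\log2+\min\{C,1\}$ for all $C\ge0$.*

*(ii) If $\Psi$ is satisfiable, then $\varphi(C)\le e^{-n/(10T)}$ for some $C\le e^{250n}$.*

*(iii) In both cases $\varphi'(0)\ge1$.*

*Proof.* Use $T$ disjoint blocks of $n_A$ features, and put $H=Tm_A^2n_A$. Fold $j$ contains one copy of $\mathcal A$ in every block, and $H$ copies of $p$ in block $j$. The data are separable because each block is.

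Put $C'=(T-1)C$. The $j$-th training problem splits over the blocks. In block $j$, its solution is $w=w(C')$. In every other block, its solution is

$$
\bar w=\arg\min_{w'}\ F_{C'}(w')+CH\,\ell(p^\top w').
$$

All folds have the same validation loss, so

$$
\varphi(C)=\frac{H\ell(\pi(C'))+\Lambda(w)+(T-1)\Lambda(\bar w)}{H+Tm_A}. \tag{15}
$$

*Case 1: $C'$ is bad.* Let $\bar a=\sum_{a\in\mathcal A}a$. Then $\bar a^\top p=(K+3)-2K-1<0$. By the optimality conditions, both $w$ and $\bar w$ have the form $\sum_{a\in\mathcal A}\alpha_aa+\beta p$, with $0\le\alpha_a\le C'$ and $\beta\ge0$. Their inner products with $\bar a$ are therefore at most $C'm_A^2n_A$.

Convexity gives $\ell(s)\ge\log2-s/2$. Using this for $C'\le1$, and $\Lambda\ge0$ for $C'>1$, we obtain

$$
\Lambda(w),\ \Lambda(\bar w)\ \ge\ m_A\log2-m_A^2n_A\min\{C',1\}.
$$

Also $\ell(\pi(C'))\ge\log2+\frac32M\min\{C',1\}$. The denominator in (15) is at most $2H$, so

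$$
\varphi(C)\ge\log2+\tfrac12\big(\tfrac32M-1\big)\min\{C',1\}\ge\log2+\min\{C,1\}. \tag{16}
$$

*Case 2: $C'$ is good.* Then $\Lambda(w)\le C'^{-1/2}$. Comparing $\bar w$ with $w$ in the problem that defines $\bar w$ gives

$$
C'\Lambda(\bar w)\le\sqrt{C'}+CH\,C'^{-1/4}.
$$

The numerator in (15) is thus at most $2HC'^{-1/4}+TC'^{-1/2}$. Since $n\le412TM$,

$$
\varphi(C)\le2C'^{-1/4}\le2e^{-50M}\le e^{-n/(10T)}. \tag{17}
$$

Since $n\ge400M$, we also have $C\le e^{10^5M}\le e^{250n}$.

Statements (i) and (ii) now follow from Proposition 4.3(ii) and (iii). By Proposition 4.3(i), (16) always holds near $C=0$, which gives (iii). ∎

The reduction above chooses the folds. Hardness persists for leave-one-out CV, where there is no such choice.

**Theorem 4.5.** *For $T=m$ and linearly separable data with entries in $\{-1,0,1\}$, it is NP-hard to distinguish $\varphi^*\le e^{-n/10}$ from $\varphi^*\ge1/500$.*

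*Proof.* Take two copies of $\mathcal A$ and one copy of $p$. Then $n=n_A$ and $m\le1226M$. When $p$ is left out, its margin is $\pi(2C)$.

Suppose that $\Psi$ is unsatisfiable. For $C\ge1/2$, the loss of $p$ is at least $3M$, so $\varphi(C)\ge3/1226>1/500$. For $C<1/2$, leave out a copy of a sample $q_i$. Only two training samples involve this coordinate, so (3) gives $q_i\le2C<1$. There are at least $400M$ such copies, and hence $\varphi(C)\ge400\,\ell(1)/1226>1/500$.

Suppose that $\Psi$ is satisfiable, and let $C'=2C$ be good. The loss of $p$ is at most $C'^{-1/4}$. If a copy of $a\in\mathcal A$ is left out, another copy remains in the training set. Comparing the resulting solution $\bar w$ with $w(C')$ gives

$$
C\,\ell(a^\top\bar w)\le F_{C'}(w(C'))+C\,\ell(\pi(C')).
$$

Thus $\ell(a^\top\bar w)\le2C'^{-1/2}+C'^{-1/4}\le2C'^{-1/4}$. It follows that $\varphi(C)\le2e^{-50M}\le e^{-n/10}$. ∎

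**Corollary 4.6.** *GAP-CV is strongly NP-complete. It remains so for $G=1$, any fixed $T\ge2$, separable data with entries in $\{-1,0,1\}$, and $\varphi_0=\varepsilon=1/3$.*

*Proof.* Combine Theorems 3.4 and 4.4, using $2/3<\log2$. ∎

In particular, the problem with arbitrarily many sample weights and an exponentially small tolerance reduces in polynomial time to the problem with one hyperparameter and a constant tolerance.

## 5. Consequences for Local Methods and Grid Search

Throughout this section, $T\ge2$ is fixed, the folds are prescribed, and the data are separable with entries in $\{-1,0,1\}$.

Firstly, strict local optimality gives no control of the global error. On the satisfiable instances of Theorem 4.4, $C=0$ is a KKT point with multiplier at least one. It satisfies sufficient condition (iii) of [20, Theorem 3.5], yet its loss exceeds $\varphi^*$ by at least $\log2-e^{-n/(10T)}$. There can also be exponentially many local solutions.

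**Corollary 5.1.** *There are instances with arbitrarily large $n$ and $m=O(n^3)$ on which (2) has $2^{\Omega(n)}$ strict local minimizers.*

*Proof.* Apply the construction of Theorem 4.4 to the formula containing only the clauses $\chi_i\vee\neg\chi_i$. Then $n=\Theta(\nu)$, and all $2^\nu$ assignments are satisfying. By Proposition 4.3(iii), (16) and (17), there are $2^\nu$ points with $\varphi<\log2$, separated by points with $\varphi>\log2$. This gives at least $2^\nu-2$ local minimizers. They are strict because $\varphi$ is analytic and not constant. ∎

Secondly, returning $C=0$ always gives an additive error of at most $\log2$. No efficient method has a better constant guarantee.

**Corollary 5.2.** *Let $\gamma>0$ be fixed. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a rational $C\ge0$, written in binary, with $\varphi(C)\le\varphi^*+\log2-\gamma$.*

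*Proof.* On sufficiently large satisfiable instances of Theorem 4.4, the returned value has $\varphi(C)\le\log2-\gamma/2$. On unsatisfiable instances it has $\varphi(C)\ge\log2$. For a given rational $C$, the strongly convex problems (1) can be solved by the ellipsoid method [7] in time polynomial in the lengths of the data and of $C$, and in the number of required digits. Evaluating $\varphi(C)$ to accuracy $\gamma/8$ would therefore decide 3-SAT. ∎

Finally, consider a bounded range $[0,C_{\max}]$. Differentiating (3) gives $\|dw^{(j)}/dC\|\le m\sqrt n$, so $|\varphi'|\le mn$. A uniform grid with $O(1+mnC_{\max}/\varepsilon)$ points therefore finds the minimum to accuracy $\varepsilon$. Under the exponential time hypothesis (ETH), a positive power of $C_{\max}$ cannot be avoided.

**Corollary 5.3.** *Under ETH, no algorithm approximates $\min_{0\le C\le C_{\max}}\varphi(C)$ to within $1/3$ in time $2^{o(n)}\,C_{\max}^{o(1)}\,m^{O(1)}$.*

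*Proof.* By the sparsification lemma [8], ETH implies that 3-SAT cannot be solved in time $2^{o(\nu+\nu')}$. Apply Theorem 4.4 with $C_{\max}=3^{250n}$. Since $2/3<\log2$, the approximation would decide satisfiability in that time. ∎

## 6. Conclusion

We have shown that the approximate decision problem for the logistic-loss bilevel model is strongly NP-complete. The lower bound needs only one hyperparameter and separable data with entries in $\{-1,0,1\}$. The upper bound allows arbitrary rational data and any number of unbounded sample weights. The local guarantees of [20] therefore cannot be extended to a polynomial-time global guarantee with constant additive error below $\log2$, unless P = NP.

These are worst-case results. The constants in the construction are large, and its good values of $C$ are exponential in $n$, so it does not predict behavior on typical data. Theorem 3.4 concerns the optimal value and does not output $C$ in binary. We leave open the exact problem with $\varepsilon=0$, and the complexity under a random partition into a fixed number of folds.
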